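# The Redundancy of Kraft's Relaxation for Path-Length Matrices of Unrooted Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Every row of the *Path-Length Matrix* (PLM) of an *Unrooted Binary Tree* (UBT) satisfies Kraft's equality, but rows that satisfy it need not come from a common tree. We ask how much it costs to require a common tree. For a linear objective with nonnegative weights that sum to one, we compare the optimum over PLMs with the convex relaxation that keeps only symmetry and one Kraft inequality per row. For every minor-closed class of support graphs, we study the largest difference between the two among instances whose relaxation has value at most $\kappa$. This difference is bounded if the class misses some apex-forest, and it is infinite for the class of all graphs once $\kappa\ge3$. In every other case, including planar graphs, it equals $(2+o(1))\log_2\kappa$. The upper bounds follow from entrywise statements about the convex hull of PLMs. For $K_h$-minor-free supports, we also give a randomized polynomial-time algorithm that rounds a linear programming relaxation of value $z$ to a UBT of expected cost at most $z+2\log_2 z+7\log_2 h+58$.

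**Keywords** path-length matrices · unrooted binary trees · Kraft's inequality · convex relaxations · graph minors · separators · source coding.

## 1 Introduction

A tree is an *Unrooted Binary Tree* (UBT) if all its internal nodes have degree 3. When its leaves are labeled $1,\ldots,n$, with $n\ge3$, its *Path-Length Matrix* (PLM) $\tau$ records the number $\tau_{ij}$ of edges between leaves $i$ and $j$. Let $\Theta_n$ be the set of these matrices. Catanzaro, Pesenti, Sapucaia, and Wolsey [8] characterized $\Theta_n$ and studied its convex hull $Conv(\Theta_n)$. Apart from integrality and symmetry, their characterization has two parts. Kraft's equalities say that each row, taken alone, is realized by a tree. The strong triangle and four-point conditions force all rows to be realized by the same tree.

We ask how much the second part adds to the value of a linear objective. Let $w$ assign nonnegative weights of total 1 to the unordered pairs of leaves. The pairs of positive weight form the edge set $E$ of the *support graph* $G_w$. We compare

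$$\mathrm{OPT}(w)=\min_{\tau\in\Theta_n}\sum_{ij\in E}w_{ij}\tau_{ij}$$

with *Kraft's relaxation*

$$\mathrm{KR}(w)=\min\Big\{\sum_{ij\in E}w_{ij}\ell_{ij}\ :\ \ell\in\mathbb R^E,\ \sum_{j:\,ij\in E}2^{-\ell_{ij}}\le\frac12\ \ \forall\, i\Big\}.\tag{1}$$

If $G_w$ is a star, then $\mathrm{OPT}(w)-\mathrm{KR}(w)$ is the redundancy of a prefix code, and Shannon's coding theorem bounds it by a constant. For a class $\mathcal G$ of graphs, we therefore define the *redundancy*

$$\rho_{\mathcal G}(\kappa)=\sup\{\mathrm{OPT}(w)-\mathrm{KR}(w)\ :\ G_w\in\mathcal G,\ \mathrm{KR}(w)\le\kappa\},$$

where the number of leaves is unrestricted and $\sup\emptyset=0$.

An *apex-forest* is a graph that becomes a forest after the deletion of one vertex. We show that every minor-closed class $\mathcal G$ satisfies, as $\kappa\to\infty$,

$$\rho_{\mathcal G}(\kappa)=\begin{cases}O(1)&\text{if }\mathcal G\text{ misses some apex-forest,}\\ 2\log_2\kappa+O(\log\log\kappa)&\text{if }\mathcal G\text{ contains all apex-forests but not all graphs,}\\ \infty&\text{if }\mathcal G\text{ contains all graphs.}\end{cases}$$

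Forests and outerplanar graphs fall in the first case. Series-parallel, planar, and bounded-genus graphs fall in the second. Thus, once the support excludes a fixed minor, the $n$ inequalities in (1) give the optimum up to an error that is logarithmic in their own bound and independent of $n$.

Section 2 fixes the notation and states the results that we borrow. Section 3 converts families of intervals into UBTs. Section 4 proves the upper bound for supports that exclude a complete minor and gives the rounding algorithm. Section 5 treats supports that exclude an apex-forest. Section 6 proves the lower bounds and the classification, and Section 7 lists open questions.

### Some background on linear objectives over trees

Linear objectives over $\Theta_n$, and in particular cross-entropies of $n$ sources, are suggested as a research direction in [8]. The link with coding is direct. Suppose that a Markov chain has a symmetric transition matrix with zero diagonal, and let $w$ be proportional to this matrix. A UBT encodes a transition from $i$ to $j$ by the $\tau_{ij}-1$ turns on the path between them. By Gibbs' inequality, $\mathrm{KR}(w)-1$ is the entropy rate. The difference $\mathrm{OPT}(w)-\mathrm{KR}(w)$ is then the number of bits per symbol lost by using one tree for all states.

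Catanzaro, Pesenti, and Ronco [7] and Chindelevitch, Penn, and Bhatt [9] investigated when the four-point conditions can be dropped from the characterization of $\Theta_n$. Their results concern exact membership, whereas ours concern the objective value.

The closest earlier results belong to graph embedding and network design. Lipton and Tarjan [19] embedded planar graphs of maximum degree $\Delta$ in binary trees with average dilation $O(\Delta)$, and Diks et al. [10] sharpened such embeddings by means of edge separators. These bounds concern the unweighted average over the edges. Avin, Mondal, and Schmid [3] introduced an entropy lower bound for bounded-degree networks and matched it within a constant factor for some classes of demands, including trees. Figiel et al. [12] matched it within a constant factor for all demands, using additional nodes and a host that need not be a tree. When the host is a binary tree on the vertex set of the demand graph, the problem is $\mathcal{NP}$-hard [6]. The case of unweighted tree demands was recently studied in [17,21].

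Our host is a UBT, the weights are arbitrary, and the bounds are additive. We are not aware of an earlier bound on the redundancy that is independent of $n$ for weighted planar supports, or of an earlier study of its dependence on the support.

## 2 Notation, definitions, and known results

We write $[n]=\{1,\ldots,n\}$, $\log=\log_2$, and $x^+=\max\{x,0\}$. For a vector $m$ and a set $X$ of indices, $m(X)=\sum_{x\in X}m_x$. Given a graph $G$ and a vertex set $U$, we denote by $G[U]$ the induced subgraph and by $N(U)$ the set of vertices outside $U$ that have a neighbor in $U$. We identify a component with its vertex set. Graphs have *vertices* and trees have *nodes*.

A *Kraft assignment* on $G=([n],E)$ is a vector $\ell\in\mathbb R^E$ that satisfies the constraints of (1). All its entries are at least 1.

**Proposition 1** *(Kraft's equality; see [8])* *Every $\tau\in\Theta_n$ satisfies $\sum_{j\ne i}2^{-\tau_{ij}}=1/2$ for all $i\in[n]$.*

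In particular, $1\le\mathrm{KR}(w)\le\mathrm{OPT}(w)$.

A *model* of a graph $F$ in $G$ is a family of disjoint connected vertex sets, one for each vertex of $F$, such that adjacent vertices receive adjacent sets. It exists if and only if $F$ is a minor of $G$. The model is *$S$-rooted* if each of its sets meets $S$. We use tree decompositions and path decompositions in their standard sense.

**Proposition 2** *(Robertson and Seymour [20])* *For every planar graph $H$ there is a constant $t$ such that every $H$-minor-free graph has a tree decomposition with bags of size at most $t$.*

**Proposition 3** *(Hodor, La, Micek, and Rambaud [16])* *Let $F$ be a forest with $f\ge1$ vertices, and let $S$ be a set of vertices of a graph $H$ that has no $S$-rooted model of $F$. Then there are a set $R\supseteq S$ and a path decomposition of $H[R]$, with bags of size at most $2f-1$, such that the neighborhood of each component of $H-R$ is contained in some bag.*

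**Proposition 4** *(Bollobás [5])* *There is $\alpha>0$ such that, for every sufficiently large even $n$, some cubic graph on $n$ vertices has at least $\alpha|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$.*

## 3 From intervals to UBTs

Both upper bounds place the vertices on a line before building a tree.

**Definition 1** *A* layout *of a set $U$ in an interval $I$ is a family of pairwise disjoint half-open intervals $I_v\subseteq I$, $v\in U$, of positive length. Let $I_{uv}$ be the smallest interval that contains $I_u$ and $I_v$. We set*

$$\lambda_{uv}=\log\frac{|I_{uv}|}{|I_u|}+\log\frac{|I_{uv}|}{|I_v|}.$$

The next proposition combines the interval code of Gilbert and Moore [14] with a randomly shifted dyadic subdivision, as used for example in [2].

**Proposition 5** *For every layout of $[n]$ in $[0,1)$ there is a random UBT whose PLM satisfies $\mathbb E\,\tau_{uv}\le\lambda_{uv}+9$ for all distinct $u,v$. If the endpoints are rational, this UBT can be sampled in polynomial time.*

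*Proof* Take the least integer $q$ with $2^{-q}\le\min_v|I_v|/100$. Draw $\theta$ uniformly from the multiples of $2^{-q}$ in $[0,1)$.

The dyadic subintervals of $[0,2)$ form a rooted binary tree. Each $I_v+\theta$ contains a dyadic interval $J_v$ with $|J_v|>|I_v|/4$. These intervals are disjoint, so they are the leaves of the minimal subtree that connects them. Suppressing the nodes of degree 2 gives a UBT. If $J$ is the smallest dyadic interval that contains $I_{uv}+\theta$, then

$$\tau_{uv}\le\log\frac{|J|}{|J_u|}+\log\frac{|J|}{|J_v|}\le\lambda_{uv}+4+2\log\frac{|J|}{|I_{uv}|}.$$

For an integer $k\ge0$, the event $|J|>2^{-k}$ requires the interior of $I_{uv}+\theta$ to contain a multiple of $2^{-k}$. This has probability at most $(|I_{uv}|+2^{-q})2^k\le1.01\,|I_{uv}|2^k$. Hence $\Pr(|J|>y)\le2.02\,|I_{uv}|/y$ for all $y>0$, and

$$\mathbb E\log\frac{|J|}{|I_{uv}|}\le\int_0^\infty\min\{1,\,2.02\cdot2^{-s}\}\,ds=\log2.02+\frac1{\ln2}<\frac52 .$$

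This proves the bound. The construction uses only dyadic intervals of depth $O(q)$, so it takes polynomial time. □

## 4 Supports that exclude a complete minor

In this section $G$ is $K_h$-minor-free, with $h\ge2$. Given positive masses $m$ on its vertex set $V$, we call a set *heavy* if its mass exceeds $m(V)/2$. A *separator* is a set $S$ such that $G-S$ has no heavy component.

### 4.1 Random separators

We need separators that are cheap with respect to a second vector of costs. For planar graphs, such separators were given by Djidjev [11]. The following proof is that of Alon, Seymour, and Thomas [1], with costs in place of cardinalities.

**Proposition 6** *For every $\omega\in\mathbb R^V_{\ge0}$ there is a separator $S$ with $\omega(S)\le h^{3/2}\|\omega\|_2$. For rational data it can be found in polynomial time.*

*Proof* If $\omega=0$, take $S=V$. If $G$ has no heavy component, take $S=\emptyset$. Otherwise, put $r=\sqrt h\,\|\omega\|_2$. We maintain disjoint, connected, pairwise adjacent sets $D,C_1,\ldots,C_k$ such that

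$$D\text{ is heavy},\qquad N(D)\subseteq C_1\cup\cdots\cup C_k,\qquad \omega(N(D)\cap C_i)\le r\quad\forall\, i\in[k].$$

These sets form a model of $K_{k+1}$, so $k\le h-2$. Initially, $D$ is the heavy component and $k=0$. Whenever $D$ shrinks, we discard the sets $C_i$ that are no longer adjacent to it.

Let $A_i=N(C_i)\cap D$. We claim that one of the following sets can be found:

(a) a nonempty connected set $P\subseteq D$ that meets every $A_i$ and has $\omega(P)\le r$;

(b) a set $Z\subseteq D$ with $\omega(Z)\le r$ such that no component of $G[D\setminus Z]$ meets every $A_i$.

For $k=0$, any vertex of $D$ gives (a). For $k\ge1$, take $k$ copies of $G[D]$. For each $j<k$, join every vertex of $A_{j+1}$ in copy $j$ to the same vertex in copy $j+1$. Call the vertices of $A_1$ in copy 1 *sources*, and all vertices of copy $k$ *targets*. Let $d(v)$ be the least cost of a path from a source to $v$, counting both ends.

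If some target has $d(v)\le r$, the corresponding path projects onto a set as in (a). Otherwise, for each $s\in(0,r]$, the set $Z_s=\{v:d(v)-\omega_v<s\le d(v)\}$ meets every path from a source to a target. Indeed, it contains the first vertex of the path with $d(v)\ge s$. The average of $\omega(Z_s)$ over $s$ is at most $k\|\omega\|_2^2/r\le r$. The projection of the cheapest $Z_s$ therefore gives (b), and the claim holds.

Let $X$ be the set $P$ or $Z$ just found. If $G[D\setminus X]$ has no heavy component, then $N(D)\cup X$ is a separator of cost at most $(k+1)r\le h^{3/2}\|\omega\|_2$, and we stop. Otherwise, let $D_0$ be its heavy component.

In case (a), replace $D$ by $D_0$ and add $C_{k+1}=P$. The invariants are preserved.

In case (b), $D_0$ misses some $A_i$. Let $Q$ be the union of the components of $G[D\setminus D_0]$ that meet $A_i$. Replace $C_i$ by $C_i\cup Q$ and $D$ by $D\setminus Q$. Both sets remain connected, and the new $D$ contains $D_0$. It has no neighbor in the old $C_i$, because $A_i\subseteq Q$. Its neighbors in $Q$ are adjacent to $D_0$, so they lie in $Z$. The invariants are again preserved.

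Each step makes $D$ smaller, so the procedure stops within $|V|$ steps. □

We now pass to a distribution over separators. Bounds of this Euclidean type on minor-free graphs are related to the metric deformations of Biswal, Lee, and Rao [4].

**Proposition 7** *There is a list of $|V|$ separators such that the fraction $p_v$ of them that contain $v$ satisfies $\sum_vp_v^2\le2h^3$. For rational masses the list can be computed in polynomial time.*

*Proof* Put $q=|V|$, $\sigma=h^{3/2}$, and $\omega^0=0$. For $s\in[q]$, let $S_s$ be the separator that Proposition 6 gives for $\omega^{s-1}$, and set $\omega^s=\omega^{s-1}+\mathbf 1_{S_s}$. Then

$$\|\omega^s\|_2^2=\|\omega^{s-1}\|_2^2+2\omega^{s-1}(S_s)+|S_s|\le(\|\omega^{s-1}\|_2+\sigma)^2+q.$$

By induction, $\|\omega^s\|_2\le s\sigma+\sqrt{sq}$. As $p=\omega^q/q$, we get $\|p\|_2^2\le(\sigma+1)^2\le2h^3$. □

### 4.2 Rounding a Kraft assignment

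**Theorem 1** *Let $G=([n],E)$ be $K_h$-minor-free, let $\ell$ be a Kraft assignment on $G$, and let $0<\varepsilon\le1/3$. Then there is $\bar\tau\in Conv(\Theta_n)$ such that*

$$\bar\tau_{uv}\le(1+\varepsilon)\ell_{uv}+2\log\frac1\varepsilon+7\log h+52\qquad\forall\, uv\in E.\tag{2}$$

*If $\varepsilon$ is rational and the entries of $\ell$ are integers in $[n]$, one can sample in polynomial time a UBT whose expected PLM satisfies (2).*

The construction lets the vertices compete for interval length. A vertex that enters a separator receives its interval and passes part of its mass to its neighbors, which Kraft's inequality allows it to afford. Before the separator is drawn, a small fraction of all the mass is moved to the vertices that are likely to enter it. This last step resembles the fixed-share update of Herbster and Warmuth [15].

*Proof* Put $\delta=\varepsilon/8$ and $\Gamma=2h^3$. We build a random layout by recursion. A *call* receives a nonempty set $U$, an interval $I$ of length $L$, and positive masses $m$ on $U$ with $m(U)=L$. The first call has $U=[n]$, $I=[0,1)$, and equal masses. A call performs four steps.

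1. Apply Proposition 7 to $G[U]$ and $m$, obtaining a list of separators and a vector $p$.
2. Set $m'_v=(1-\delta)m_v+\delta Lp_v^2/\Gamma$ for $v\in U$. We call $y_v=m'_v/L$ the *share* of $v$ in this call.
3. Draw $S$ uniformly from the list. For $u\in U$, set
$$m''_u=\Big(1-\tfrac12\mathbf 1_{u\in S}\Big)m'_u+\sum_{v\in S:\,uv\in E}2^{-\ell_{uv}}m'_v .$$
4. Choose disjoint subintervals of $I$: an interval $I_v$ of length $m''_v$ for each $v\in S$, and an interval of length $m''(C)$ for each component $C$ of $G[U\setminus S]$. Make a call on each $C$, with its interval and the masses $m''$.

Kraft's inequalities and Proposition 7 give $m''(U)\le m'(U)\le L$. Hence Step 4 is possible and all shares are at most 1. Each component is a proper subset of $U$, so the recursion has depth at most $n$.

*Shares grow geometrically.* A component $C$ satisfies $m'(C)\le(1-\delta)L/2+\delta L=(1+\delta)L/2$. It receives at most half of the mass of $S$, so

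$$m''(C)\le m'(C)+\frac{m'(S)}2\le\frac{m'(C)+L}2\le\frac{3+\delta}4L.$$

Since $\delta\le1/24$, we have $4(1-\delta)/(3+\delta)\ge2^{1/4}$. Therefore the share of a vertex $v\notin S$ in its next call is at least

$$2^{1/4}\,m''_v/L\ \ge\ 2^{1/4}y_v.\tag{3}$$

*The value of $\lambda$ on an edge.* Fix $uv\in E$. Its ends stay in the same call until one of them enters a separator. Consider the call in which this first happens, and name the ends so that $v\in S$. Put $Y=\log(1/y_v)$. Then

$$|I_{uv}|\le L,\qquad|I_v|\ge2^{-Y-1}L,\qquad m''_u\ge2^{-\ell_{uv}-Y}L.$$

Suppose that $u$ takes part in $s\ge0$ further calls. Shares never exceed 1, so (3) gives $s\le4(\ell_{uv}+Y)$. Each of these calls retains at least a fraction $1-\delta$ of the mass of $u$, except that the last may halve it as well. Thus

$$|I_u|\ge(1-\delta)^s\,2^{-\ell_{uv}-Y-1}L.$$

As $-\log(1-\delta)\le2\delta=\varepsilon/4$, we obtain

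$$\lambda_{uv}\le(1+\varepsilon)\ell_{uv}+(2+\varepsilon)Y+2.\tag{4}$$

*The tail of $Y$.* Fix a vertex $x$ and a number $\xi>0$. In every call that contains $x$, Step 2 gives $p_x\le\sqrt{\Gamma y_x/\delta}$. By (3), in every run of the algorithm the sum of $p_x$ over the calls with $y_x\le\xi$ is at most

$$\sqrt{\Gamma\xi/\delta}\ \sum_{i\ge0}2^{-i/8}\le16\sqrt{\Gamma\xi/\delta}.$$

Both $p_x$ and $y_x$ are determined before $S$ is drawn. The expectation of this sum is therefore the probability that $x$ enters a separator with share at most $\xi$. A union bound over the two ends of the edge gives

$$\Pr(Y\ge\zeta)\le32\sqrt{\Gamma/\delta}\;2^{-\zeta/2}=2^{(\zeta_0-\zeta)/2},\qquad\zeta_0=14+3\log h+\log\frac1\varepsilon .$$

Hence $\mathbb E\,Y\le\zeta_0+2/\ln2\le\zeta_0+3$.

Now apply Proposition 5 to the layout, and let $\bar\tau$ be the expected PLM. By (4),

$$\bar\tau_{uv}\le(1+\varepsilon)\ell_{uv}+(2+\varepsilon)\Big(17+3\log h+\log\frac1\varepsilon\Big)+11.$$

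Since $2+\varepsilon\le7/3$ and $\varepsilon\log(1/\varepsilon)<0.54$, this implies (2).

Finally, the sets $U$ form a laminar family, so there are at most $2n$ calls. Under the stated assumptions on $\ell$ and $\varepsilon$, each call multiplies the common denominator of the masses by an integer of polynomial bit length. The depth is at most $n$, so all numbers have polynomial size. □

**Corollary 1** *If $G_w$ is $K_h$-minor-free, then*

$$\mathrm{OPT}(w)\le\mathrm{KR}(w)+2\log\mathrm{KR}(w)+7\log h+56.$$

*Proof* Apply Theorem 1 to an optimal solution of (1), with $\varepsilon=1/(3\,\mathrm{KR}(w))$. Some point of $\Theta_n$ costs no more than $\bar\tau$. □

To obtain an algorithm, we use the variables $x^k_{ij}$ of [8], which indicate that $\tau_{ij}=k$. Keep only their convexity constraints and Kraft's equalities:

$$z=\min\Big\{\sum_{ij\in E}w_{ij}\sum_{k=2}^{n-1}kx_{ij}^k\ :\ x\ge0,\ \ \sum_{k=2}^{n-1}x^k_{ij}=1\ \ \forall\, ij,\ \ \sum_{j\ne i}\sum_{k=2}^{n-1}2^{-k}x^k_{ij}=\frac12\ \ \forall\, i\Big\}.$$

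Here $ij$ ranges over unordered pairs. Clearly $2\le z\le\mathrm{OPT}(w)$.

**Corollary 2** *Given $h$ and rational weights $w$ with $K_h$-minor-free support, a randomized polynomial-time algorithm returns a UBT of expected cost at most $z+2\log z+7\log h+58$.*

*Proof* Let $x$ be optimal. By convexity of $k\mapsto2^{-k}$, the numbers $\ell_{ij}=\lceil\sum_kkx^k_{ij}\rceil$ form a Kraft assignment. Its cost is at most $z+1$. Apply Theorem 1 with $\varepsilon=1/(3z+3)$, and use $z+1\le3z/2$. □

For comparison with [10,19], let $G$ be $K_h$-minor-free with maximum degree $\Delta\ge1$. Taking $\ell\equiv1+\log\Delta$ in Theorem 1 gives *every* edge an expected path-length of at most

$$\log\Delta+2\log(1+\log\Delta)+7\log h+57.$$

Stars show that the leading term is optimal. The convex hull cannot be replaced by $\Theta_n$ in Theorem 1, because every embedding of a square grid in a binary tree has an edge of dilation $\Omega(\log n)$ [18].

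## 5 Supports that exclude an apex-forest

The logarithmic term in Corollary 1 arises because an edge pays a small loss in each of many calls. When an apex-forest is excluded, we can organize the recursion so that every edge is settled within two consecutive calls.

Fix a forest $F$ with $f\ge1$ vertices, and let $F^+$ be obtained by adding a vertex adjacent to all of them. Every apex-forest is a subgraph of some $F^+$. In this section $G=([n],E)$ is $F^+$-minor-free. Since $F^+$ is planar, Proposition 2 gives a tree decomposition of $G$ with bags of size at most $t$, where $t$ depends only on $F$. Set

$$b=2t,\qquad k_1=1+b(2f-1),\qquad k=k_1(1+2t).$$

**Definition 2** *A $j$-strip of a vertex set $U$ is a set $R\subseteq U$, together with a path decomposition of $G[R]$ with bags of size at most $j$, such that for each component $C$ of $G[U\setminus R]$ some bag contains $N(C)\cap R$. Empty bags are allowed.*

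Strips can be *nested*. Suppose that $R$ is a $j$-strip of $U$ and that each component $C$ of $G[U\setminus R]$ has a $j'$-strip $R_C$. For each $C$, choose a bag $B\supseteq N(C)\cap R$. Insert after it the bags $B\cup B'$, where $B'$ runs in order through the bags of $R_C$. This makes $R\cup\bigcup_CR_C$ a $(j+j')$-strip of $U$.

**Proposition 8** *Every nonempty set $U$ with $|N(U)|\le b$ has a nonempty $k$-strip $R$ such that*

- *$R$ contains every vertex of $U$ that has a neighbor outside $U$;*
- *$|N(C)|\le b$ for every component $C$ of $G[U\setminus R]$.*

*Proof* Start with a single vertex of $U$, which is a 1-strip. Process the vertices $x\in N(U)$ one at a time. No remaining component $C$ contains a model of $F$ rooted at the neighbors of $x$, since $x$ would complete it to a model of $F^+$. By Proposition 3, $C$ has a $(2f-1)$-strip that contains all neighbors of $x$ in $C$. Nest these strips into the current one.

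After at most $b$ rounds we have a $k_1$-strip with the first property. The neighborhood of each remaining component $C$ now lies in a bag, so $|N(C)|\le k_1$.

For the second property we use closure under lowest common ancestors, as in [13]. Root the tree decomposition of $G$ and fix $C$. For each vertex of $N(C)$, mark one node whose bag contains it. Then mark the lowest common ancestors of all pairs of marked nodes. At most $2k_1$ nodes are marked, and each component formed by the unmarked nodes is adjacent to at most two marked ones.

Let $W$ be the union of the marked bags. Then $|W|\le2k_1t$, and each component of $G-W$ has at most $2t=b$ neighbors. Since $N(C)\subseteq W$, the components of $G[C\setminus W]$ are components of $G-W$. The set $W\cap C$, taken as a single bag, is a $2k_1t$-strip of $C$. Nesting these strips for all $C$ gives the required $k$-strip. □

Fix a Kraft assignment $\ell$ on $G$. For a vertex $v$ and a set $X$ that does not contain it, put

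$$a(v,X)=\sum_{u\in X:\,uv\in E}2^{-\ell_{uv}}.$$

We also set $a(v,\{v\})=1/2$.

**Proposition 9** *Every nonempty set $U$ with $|N(U)|\le b$ has a layout in any given interval $I$ such that*

$$|I_u|\ge\frac{2^{-\ell_{xu}}}{a(x,U)}\cdot\frac{|I|}{4b}\qquad\forall\, xu\in E:\ x\notin U,\ u\in U,\tag{5}$$

$$\lambda_{uv}\le\ell_{uv}+\log(32k^2b)\qquad\forall\, uv\in E:\ u,v\in U.\tag{6}$$

*Proof* We use induction on $|U|$. Let $R$ be the strip of Proposition 8. Partition $U$ into *items*: the singletons $\{v\}$ with $v\in R$, and the components $C$ of $G[U\setminus R]$. Let $q$ be the number of items. Assign $\{v\}$ to the first bag that contains $v$, and assign $C$ to a bag that contains $N(C)$. Order the items according to the positions of their bags, breaking ties arbitrarily.

For $v\in R$, let $\mathcal J_v$ be the set of items whose assigned bag contains $v$. These sets have three properties.

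- The set $\mathcal J_v$ is consecutive in the order. It contains $\{v\}$ and every component adjacent to $v$.
- Each item belongs to at most $k$ of the sets $\mathcal J_v$.
- If $u,v\in R$ are adjacent, then $\mathcal J_u\cap\mathcal J_v\ne\emptyset$. Indeed, the later of their two first bags contains both vertices.

Define a positive vector $g$ and a nonnegative linear map $A$, both indexed by the items, by

$$g_X=\frac{|I|}4\Big(\frac1q+\frac1b\sum_{x\in N(U)}\frac{a(x,X)}{a(x,U)}\Big),\qquad(Am)_X=\frac1{2k}\sum_{v\in R}a(v,X)\,m(\mathcal J_v).$$

We have $\|g\|_1\le|I|/2$. Kraft's inequalities give $\sum_Xa(v,X)\le1$ for each $v\in R$, so $\|Am\|_1\le\|m\|_1/2$ for $m\ge0$. Hence $m=\sum_{i\ge0}A^ig$ satisfies

$$m=g+Am,\qquad\|m\|_1\le|I|.$$

Give the items consecutive subintervals of $I$, in their order, with lengths $m_X$. Lay out each component inside its own interval by induction.

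In (5), the vertex $u$ belongs to $R$, so the inequality follows from $m\ge g$. Inequality (6) holds by induction when both ends lie in one component. Two cases remain.

Suppose that $u,v\in R$, and name them so that $M=m(\mathcal J_v)\ge m(\mathcal J_u)$. The set $\mathcal J_u\cup\mathcal J_v$ is consecutive, so $|I_{uv}|\le2M$. From $m\ge Am$ we get $|I_v|\ge M/(4k)$ and $|I_u|\ge2^{-\ell_{uv}}M/(2k)$. Thus $\lambda_{uv}\le\ell_{uv}+\log(32k^2)$.

Suppose that $v\in R$ and that $u$ lies in a component $C$. Put $M=m(\mathcal J_v)$. Then $|I_{uv}|\le M$, $|I_v|\ge M/(4k)$, and $m_C\ge a(v,C)M/(2k)$. Inequality (5) for $C$ gives $|I_u|\ge2^{-\ell_{uv}}M/(8kb)$. Thus (6) holds in this case as well. □

Taking $U=[n]$ and applying Proposition 5 gives the following result.

**Theorem 2** *For every apex-forest $H$ there is a constant $c_H$ with the following property. For every $H$-minor-free graph $G=([n],E)$ and every Kraft assignment $\ell$ on $G$, some $\bar\tau\in Conv(\Theta_n)$ satisfies $\bar\tau_{uv}\le\ell_{uv}+c_H$ for all $uv\in E$.*

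## 6 Lower bounds and the classification

We first strengthen Kraft's inequality. The new form charges a path for every unused leaf that lies close to it.

**Proposition 10** *Let $T$ be a UBT with PLM $\tau$. Partition its leaves into $\{r\}$, $Z$, and $W$, and let $s\ge1$ be an integer. For $z\in Z$, let $\nu_s(z)$ be the number of leaves of $W$ at distance at most $s$ from the path between $r$ and $z$. Then*

$$\sum_{z\in Z}2^{-\tau_{rz}}\exp\big(2^{-s}\nu_s(z)\big)\le\frac12.$$

*Proof* Delete $r$ and root the remaining tree at its neighbor, so that a leaf $z$ has depth $\tau_{rz}-1$. For a node $x$, let $W(x)$ be the set of leaves of $W$ in the subtree of $x$ whose distance from $x$ is at most $s$. Let $\nu(x)$ be the size of the union of the sets $W(x')$, where $x'$ runs through the path from the root to $x$. Put

$$\varphi(x)=\sum_{u\in W(x)}2^{-\mathrm{dist}(x,u)},\qquad\Psi(x)=2^{-\mathrm{depth}(x)}\,(1-\varphi(x))\exp\big(2^{-s}\nu(x)\big).$$

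Kraft's inequality in the subtree of $x$ gives $\varphi(x)\le1$, so $\Psi\ge0$. At the root, $\varphi\ge2^{-s}\nu$, and hence $\Psi\le(1-\varphi)e^{\varphi}\le1$.

Let $x_1$ and $x_2$ be the children of $x$. Write $\varphi(x_i)=\varphi_i+\gamma_i$, where $\gamma_i$ is the contribution of the leaves at distance exactly $s$ from $x_i$. These are precisely the leaves counted by $\nu(x_i)$ and not by $\nu(x)$. Therefore

$$\gamma_i=2^{-s}(\nu(x_i)-\nu(x)),\qquad\varphi_1+\varphi_2=2\varphi(x).$$

Since $1-\varphi_i-\gamma_i\le(1-\varphi_i)e^{-\gamma_i}$, it follows that $\Psi(x_1)+\Psi(x_2)\le\Psi(x)$.

The sum of $\Psi$ over the leaves is thus at most 1. For $z\in Z$ we have $\varphi(z)=0$ and $\nu(z)=\nu_s(z)$, which proves the inequality. □

**Proposition 11** *For every integer $c\ge1$ there are weights $w$, supported on an apex-forest, such that*

$$\mathrm{KR}(w)\le c\,2^{c+3}\qquad\text{and}\qquad\mathrm{OPT}(w)-\mathrm{KR}(w)\ge2c-4.$$

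*Proof* Put $d=c\,2^{c+2}$ and $\eta=1/(2c)$. Take the complete $4^c$-ary tree of depth $d$, with root $r$ and last level $Z$. Add a *long edge* from $r$ to each vertex of $Z$. Deleting $r$ leaves a forest, so this graph is an apex-forest.

Spread weight $\eta$ evenly over the long edges. For each $j\in[d]$, spread weight $(1-\eta)/d$ evenly over the tree edges between levels $j-1$ and $j$.

Assign length $2c+2$ to the tree edges and $2cd+2$ to the long edges. This is a Kraft assignment. Hence, with $\kappa_0=(1-\eta)2c+\eta\,2cd=d+2c-1$,

$$\mathrm{KR}(w)\le\kappa_0+2\le c\,2^{c+3}.\tag{7}$$

Now let $T$ be any UBT whose leaves are the vertices of this graph. Let $r=X_0,X_1,\ldots,X_d$ be a uniformly random descending path in the $4^c$-ary tree. Write $t_j=\tau_{X_{j-1}X_j}$ and $t^*=\tau_{rX_d}$. The cost of $T$ is

$$\frac{1-\eta}d\ \mathbb E\sum_{j=1}^dt_j+\eta\,\mathbb E\,t^*.\tag{8}$$

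Put $D=\mathbb E\,t^*-1-2cd$. Apply Proposition 10, with $W$ the set of vertices on levels $1,\ldots,d-1$. The vertex $X_d$ is uniform on $Z$, and $|Z|=2^{2cd}$. Jensen's inequality therefore gives $\exp(-D\ln2+2^{-s}\,\mathbb E\,\nu_s(X_d))\le1$. It follows that

$$D\ge0,\qquad\mathbb E\,\nu_s(X_d)\le2^sD\quad\forall\, s\ge1.\tag{9}$$

Let $P$ be the path in $T$ between $r$ and $X_d$. Let $a_j$ be the node of $P$ closest to $X_j$, and let $\beta_j=\mathrm{dist}(X_j,a_j)$. Define $e_j=t_j-\mathrm{dist}(a_{j-1},a_j)$. The sequence $a_0,\ldots,a_d$ leads from one end of $P$ to the other, so

$$\sum_{j=1}^dt_j\ge t^*+\sum_{j=1}^de_j.\tag{10}$$

If $a_{j-1}=a_j$, then $e_j=t_j$. Otherwise, $e_j=\beta_{j-1}+\beta_j$. In both cases,

$$e_j\ge\min\{2c,t_j\}-(c-\beta_{j-1})^+-(c-\beta_j)^+.\tag{11}$$

We bound the terms of (11) separately. Given $X_{j-1}$, the vertex $X_j$ is uniform among $2^{2c}$ leaves of $T$. Proposition 1 then gives $\mathbb E\,2^{2c-t_j}\le1/2$. As $y^+\le2^y$ for all real $y$, we get

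$$\mathbb E\min\{2c,t_j\}\ge2c-\tfrac12.$$

Next, $\beta_0=\beta_d=0$, while $X_1,\ldots,X_{d-1}$ are distinct leaves in $W$ and have $\beta_j\ge1$. By (9),

$$\mathbb E\sum_{j=1}^{d-1}(c-\beta_j)^+\le\sum_{s=1}^{c-1}\mathbb E\,\nu_s(X_d)\le2^cD.$$

Combining these bounds with (10), (11), and $\mathbb E\,t^*\ge2cd$ yields

$$\mathbb E\sum_{j=1}^dt_j\ge2cd+d\Big(2c-\frac12\Big)-2c-2^{c+1}D.$$

Substitute this into (8). Since $2^{c+1}/d=\eta$, the total coefficient of $D$ is nonnegative. Since $2c/d\le1/4$, the cost of $T$ is at least

$$\kappa_0+(1-\eta)(2c-1)\ge\kappa_0+2c-2.$$

Together with (7), this completes the proof. □

**Proposition 12** *There is $\alpha'>0$ such that, for every sufficiently large even $n$, some weights $w$ on $[n]$ satisfy $\mathrm{KR}(w)\le3$ and $\mathrm{OPT}(w)\ge\alpha'\log n$.*

*Proof* Give equal weights to the $3n/2$ edges of a graph from Proposition 4. The constant vector $1+\log3$ is a Kraft assignment, so $\mathrm{KR}(w)\le3$.

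Each edge $e$ of a UBT splits the leaves into two sets. Let $S_e$ be one of minimum size. Counting crossings in two ways gives

$$\sum_{ij\in E}\tau_{ij}\ge\alpha\sum_e|S_e|\ge\frac\alpha n\sum_e|S_e|(n-|S_e|)=\frac\alpha n\sum_{i<j}\tau_{ij}.$$

By Proposition 1 and convexity, the off-diagonal entries of each row of $\tau$ have average at least $1+\log(n-1)$. Hence $\mathrm{OPT}(w)\ge\frac{\alpha(n-1)}{3n}(1+\log(n-1))$. □

These graphs are $K_{n+1}$-minor-free, so the term $\log h$ in Corollary 1 has the right order. We can now state the classification.

**Theorem 3** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If some apex-forest does not belong to $\mathcal G$, then $\rho_{\mathcal G}$ is bounded.*
2. *If $\mathcal G$ contains all apex-forests and $K_h\notin\mathcal G$, then, for all $\kappa\ge128$,*
$$2\log\kappa-2\log\log\kappa-12\ \le\ \rho_{\mathcal G}(\kappa)\ \le\ 2\log\kappa+7\log h+56.$$
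3. *If $\mathcal G$ contains all graphs, then $\rho_{\mathcal G}(\kappa)=\infty$ for all $\kappa\ge3$.*

*Proof* The first part follows from Theorem 2, applied to an optimal solution of (1). The third follows from Proposition 12.

In the second part, the upper bound is Corollary 1. For the lower bound, apply Proposition 11 with $c=\lfloor\log\kappa-\log\log\kappa\rfloor-3\ge1$. This choice gives $c\,2^{c+3}\le\kappa$ and $2c-4\ge2\log\kappa-2\log\log\kappa-12$. □

A minor-closed class that misses some graph also misses some $K_h$, so the three cases are exhaustive.

## 7 Open questions

The two bounds in the second case of Theorem 3 differ by $2\log\log\kappa+O(\log h)$. We do not know the correct coefficient of $\log\log\kappa$, even for planar supports.

Our constants are large. A balanced UBT has all its path-lengths at most $2\lceil\log n\rceil$, so the explicit upper bounds are informative only for very large $n$. Whether the rounding of Section 4 is useful as a primal heuristic is an experimental question that we have not addressed.

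Finally, Theorem 3 concerns the relaxation that keeps only Kraft's inequalities. It would be interesting to know whether the circular ordering and split inequalities of [8] reduce the worst-case gap on planar supports from logarithmic to constant.
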